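# Second-Order Bounds for Set Cover with Logarithmic Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Set-Cover instances with $n$ elements, each lying in at most $c\ln n$ sets, for a constant $c>0$. On these instances the LP rounding of Saket and Sviridenko has ratio $\rho+O(1)$, where $\rho=c(1-e^{-1/c})\ln n$. We ask how much can be subtracted from $\rho$. For infinitely many $n$ we construct instances on which the Sum-of-Squares relaxation of degree $\exp(\Omega(\sqrt{\log n}))$ has integrality gap at least $\rho-O(\sqrt{\log n})$. Some power of $\log n$ must be lost here. We give a randomized polynomial time SDP rounding with expected ratio at most $\rho-(\ln n)^\gamma$, for every $\gamma<\gamma(c)$ and large $n$. The explicit exponent $\gamma(c)\in(1/3,1/2)$ tends to $1/2$ as $c\to0$. In contrast, the standard LP has gap at least $\rho-O(\log\log n)$.

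## 1 Introduction

An instance of Set-Cover consists of sets $S_1,\dots,S_m$ with union $[n]$ and weights $w_j\ge0$. We seek a subfamily of least weight with the same union. Write $J_i=\{j:i\in S_j\}$, and call $k_i=|J_i|$ the *frequency* of the element $i$.

Suppose all frequencies are at most $k$ and all sets have size at most $\Delta$. The classical ratios are $k$ [8] and $\ln\Delta+1$ [4]. Saket and Sviridenko [12] obtained the ratio $(k-1)(1-\Delta^{-1/(k-1)})+1$, which improves on both by a constant factor when they are comparable.

We work in the regime of their integrality gap theorem. Fix $c>0$ and put
$$k=c\ln n,\qquad \beta=1/c,\qquad \mu=e^{-\beta},\qquad \rho=(1-\mu)k .$$
Call an instance *$c$-bounded* if all frequencies are at most $k$. Since $\Delta\le n$, the algorithm of [12] has ratio $\rho+O(1)$ on such instances, and [12] shows that the LP gap is $\rho-o(\log n)$. Throughout, $n$ is large and implicit constants may depend on $c$ and on the exponent $\gamma$ below.

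**Our Results.** We show that the amount which semidefinite relaxations can save over $\rho$ lies between two powers of $\log n$, and that the LP saves far less. Figure 1 collects the bounds.

*Approximation Algorithm.* Section 2 gives a randomized polynomial time algorithm for weighted $c$-bounded instances. Its expected ratio is at most $\rho-(\ln n)^\gamma$, for any $\gamma<\gamma(c)$. We have $\gamma(c)>1/3$ for all $c$, $\gamma(1)>0.4$, and $\gamma(c)\to1/2$ as $c\to0$.

The frequency bound is essential for a saving of this size. Without it, the greedy algorithm has ratio $\ln n-\ln\ln n+\Theta(1)$ on unweighted instances [14]. Feige [5] showed, under a subexponential time hardness assumption for NP, that no polynomial time algorithm saves more than $O((\log\log n)^2)$ over $\ln n$.

Halperin [7] used SDP rounding to gain lower order terms for vertex cover in graphs and hypergraphs, and Karakostas [9] did so for graphs. For constant frequency such gains vanish as the instance grows. Indeed, ratio $k-\varepsilon$ is NP-hard for every constant $k\ge4$ [10].

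*Integrality Gap.* Section 3 observes that the random instance of [12], with fewer sets, has LP gap at least $\rho-O(\log\log n)$. Our guarantee therefore cannot be proved relative to the LP.

*Sum-of-Squares Lower Bound.* Our main result, in Section 4, limits further improvement. For infinitely many $n$ there are unweighted $c$-bounded instances on which Sum-of-Squares (SoS) of degree $\exp(\Omega(\sqrt{\log n}))$ has gap at least $\rho-O(\sqrt{\log n})$. The result is unconditional. By our algorithm, no exponent smaller than $1/2$ works for all $c$.

The closest earlier gaps are those of Alekhnovich, Arora and Tourlakis [2] in the Lovász–Schrijver hierarchy, and of Schoenebeck [13] and Tulsiani [15] for SoS. They concern constant or unrestricted frequency. We start from random linear constraints, as in [6, 13, 15]. Used directly, these require the number of sets to be a fixed power of $n$, which loses a constant fraction of $\rho$. We use constraints of arity $\sqrt k$, compose the instance with itself, and sample elements from the result. The composition is the hypergraph product of Abbott and Moser [1], and sampling from a product follows Berman and Schnitger [3].

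| Relaxation | Upper bound on the gap | Lower bound on the gap | Reference |
|---|---|---|---|
| LP | $\rho+O(1)$ | $\rho-o(\log n)$ | [12] |
| LP | | $\rho-O(\log\log n)$ | Theorem 2 |
| SoS, degree from $2k$ to $e^{\Omega(\sqrt{\log n})}$ | $\rho-(\ln n)^\gamma$, for $\gamma<\gamma(c)$ | $\rho-O(\sqrt{\log n})$, for infinitely many $n$ | Theorems 1, 3 |

**Fig. 1.** Worst-case integrality gaps on $c$-bounded instances.

## 2 Approximation Algorithm

Discard any empty sets. Our relaxation has, for each element $i$, a probability distribution $\mathcal D_i$ on the nonzero vectors $X\in\{0,1\}^{J_i}$. It also has one vector $v_T$ for each $T$ that is contained in some $J_i$. The program is
$$\min\sum_j w_j\|v_{\{j\}}\|^2\quad\text{subject to}\quad \langle v_T,v_{T'}\rangle=\mathbb E_{\mathcal D_i}\prod_{j\in T\cup T'}X_j\quad\forall i,\ \forall T,T'\subseteq J_i. \tag{1}$$
This SDP has polynomial size, since $4^k=n^{O(1)}$. As usual, we treat its solution and our real random variables as exact.

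Let $SDP^*$ be the optimum. Put $x_j=\|v_{\{j\}}\|^2$ and $\delta_j=kx_j-1$. Then $\sum_{j\in J_i}x_j\ge1$ for all $i$.

A function $f$ on $\{0,1\}^{J_i}$ has a unique multilinear expansion $\sum_T f_T\prod_{j\in T}X_j$. We set $v(f)=\sum_Tf_Tv_T$. This vector depends only on the expansion, not on $i$, and $\|v(f)\|^2=\mathbb E_{\mathcal D_i}f^2$.

We will choose each set $j$ with probability $F(z_j)$, for suitable numbers $z_j$, where $F(z)=\max\{0,1-e^{-z}\}$. Define
$$\varphi(u)=\min\{e^u,e^\beta\}-1-u,\qquad K_0=e^\beta-1>\beta .$$
Then $\mu K_0=1-\mu$, and
$$F(\beta-u)=1-\mu-\mu u-\mu\varphi(u). \tag{2}$$
The function $\varphi$ is positive for $u<K_0$, $u\neq0$, and negative for $u>K_0$. For $0<a<1$ let
$$I(a)=\int_0^\infty\varphi(u)\,u^{-2-a}\,du.$$

**Lemma 1.** *The function $I$ has a unique zero $a(c)\in(0,1)$ and is positive to its right. Moreover $a(1)<1/2$, and $a(c)\to0$ as $c\to0$.*

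*Proof.* By the signs of $\varphi$, the continuous function $K_0^aI(a)=\int_0^\infty(K_0/u)^a\varphi(u)u^{-2}du$ is strictly increasing. We have $\varphi(u)\sim-u$ at infinity and $\varphi(u)\sim u^2/2$ at zero. So its limits at $a=0$ and $a=1$ are $-\infty$ and $+\infty$.

For $c=1$, the bound $\varphi(u)\ge u^2/2$ on $[0,1]$ gives $I(1/2)\ge1+\frac23(e-1)-2>0$.

Finally, fix $a$ and let $\beta\to\infty$. The interval $[\beta,2\beta]$ contributes at least $(e^\beta-1-2\beta)\beta(2\beta)^{-2-a}\to\infty$ to $I(a)$. The negative part of the integral is $-K_0^{-a}/(a(1+a))\to0$. Hence $I(a)>0$ eventually. ∎

We define $\gamma(c)=1/(2+a(c))$. Given $0<\gamma<\gamma(c)$, fix $a\in(a(c),1)$ with $\gamma<1/(2+a)$. The next lemma saves on the sets whose $x_j$ is not close to $1/k$.

**Lemma 2.** *There are constants $\alpha>0$ and $K_1>\beta$, and a random variable $K\ge K_1$ with $\Pr[K=K_1]\ge1/2$, such that for all $\delta\ge-1$,*
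$$\mathbb E\,F(\beta+K\delta)\le(1+\delta)\left(1-\mu-\alpha\min\{1,|\delta|\}^{1+a}\right).$$

*Proof.* Let $P$ have density $(1+a)K_0^{1+a}u^{-2-a}$ on $[K_0,\infty)$. Its mean is finite. Let $K=P$ with probability $\zeta$ and $K=K_1$ otherwise, where $K_1<K_0$ is chosen so that $\mathbb EK=K_0$. Then $K_1\to K_0$ as $\zeta\to0$. By (2),
$$\mathbb E\,F(\beta+K\delta)=(1-\mu)(1+\delta)-\mu\,\mathbb E\,\varphi(-K\delta).$$
Fix $t_0\in(\beta/K_0,1)$, and take $\zeta\le1/2$ small enough that $K_1t_0\ge\beta$. The case $\delta=0$ is immediate. There are four other ranges.

*Small $|\delta|$.* We have
$$\mathbb E\,\varphi(-P\delta)=(1+a)(K_0|\delta|)^{1+a}\int_{K_0|\delta|}^\infty\varphi(\pm u)\,u^{-2-a}\,du,$$
with the plus sign when $\delta<0$. As $\delta\to0$ the integral tends to $I(a)>0$ for the plus sign. For the minus sign it tends to the integral of a positive function. So there is $t_1\in(0,t_0)$, independent of $\zeta$, such that $\mathbb E\varphi(-P\delta)=\Omega(|\delta|^{1+a})$ for $|\delta|\le t_1$. In this range also $\varphi(-K_1\delta)\ge0$.

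*The range $-t_0\le\delta\le-t_1$.* As $\zeta\to0$, $\mathbb E\varphi(-K\delta)$ tends uniformly to $\varphi(-K_0\delta)$, which has a positive minimum here. Fix $\zeta>0$ so that $\mathbb E\varphi(-K\delta)$ also has a positive minimum.

*The range $\delta\le-t_0$.* Here $F(\beta+K\delta)=0$ always.

*The range $\delta\ge t_1$.* Here $\varphi(-P\delta)\ge0$. The ratio $\varphi(-K_1\delta)/(1+\delta)$ is positive and continuous and tends to $K_1$, so it is bounded away from zero.

A small enough $\alpha$ works in all four ranges. ∎

For sets with $x_j$ close to $1/k$ we will save by adding Gaussian noise to $z_j$. If $G$ is standard normal, then as $\eta\to0$,
$$\mathbb E\,F(\beta+\eta^2/8+\eta G)=1-\mu e^{3\eta^2/8}+e^{-\Omega(1/\eta^2)}.$$
The last term accounts for negative arguments of $F$. The right side is less than $1-\mu$ for small $\eta$. By continuity there are constants $\eta,\tau,\kappa>0$ such that
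$$\mathbb E\,F(\beta+\eta^2/8+s+\eta G)\le1-\mu-\kappa \tag{3}$$
whenever $|s|\le\tau$ and $G$ is a centered Gaussian with variance within $\tau$ of $1$.

**The algorithm.** Set
$$L=k^{1/(2+a)},\qquad K^*=2^{16}L\ln^2k,\qquad \xi=\frac\alpha8\left(\frac{\tau}{K^*}\right)^{1+a}.$$
Call $j$ *light* if $w_j\le e^{-L}SDP^*$. Let $H$ consist of the $j$ that are not light and have $kx_j\ge1/4$. Then $|H|\le4ke^L$, so $|H|+1\le e^{2L}$. The algorithm takes one of two branches.

1. With probability $1-\xi$, draw $K$ from Lemma 2. Put $z_j=\beta+K\delta_j-L/k$ for light $j$, and $z_j=\beta+K\delta_j$ for the other $j$.
2. With probability $\xi$, draw a standard Gaussian vector $g$, let $G_j=\sqrt k\,\langle g,v_{\{j\}}\rangle$, and put
$$z_j=\beta+\eta^2/8+K^*\delta_j+\begin{cases}\eta G_j,&j\in H,\\ K^*kx_j,&j\notin H.\end{cases}$$
If some element $i$ has $\sum_{j\in J_i}z_j<\ln n$, output the cover $\{j:x_j\ge1/k\}$ and stop.

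Next, choose each set $j$ independently with probability $F(z_j)$. Finally, as in [12], add a cheapest set for every element that is still uncovered.

**Theorem 1.** *Fix $c>0$ and $0<\gamma<\gamma(c)$. On $c$-bounded instances with $n$ large enough, the algorithm runs in polynomial time and outputs a cover of expected weight at most $(\rho-(\ln n)^\gamma)\,SDP^*$.*

The main step is to show that the noise nearly cancels on every element that is covered almost exactly once by sets of $H$. We combine Maurey's empirical method with chaining, in the manner of Rudelson and Vershynin [11]. Put
$$Z_i=\sum_{j\in J_i\cap H}X_j,\qquad \varepsilon_i=\mathbb E_{\mathcal D_i}|Z_i-1| .$$

**Lemma 3.** *With probability $1-o(1/k)$, every element $i$ satisfies*
$$\Big|\sum_{j\in J_i\cap H}G_j\Big|\le\sqrt{kL}+128\,k\ln k\,\sqrt{L\varepsilon_i}.$$

*Proof.* Fix $i$ and a scale $s\in\{1,2,4,\dots,s^*\}$, where $s^*$ is the least power of two exceeding $4k$. Form $T$ by keeping each member of $J_i\cap H$ independently with probability $1/s$. Put
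$$Y=\sum_{j\in T}X_j,\qquad A_s=s\max\{Y-1,0\}.$$

Fix an outcome $X$, and let $r$ be the value of $Z_i$. If $r\le1$, then $A_s=0$ and $(r-1-A_s)^2=|r-1|$. If $r\ge2$, then $Y$ is binomial with parameters $r$ and $1/s$, and
$$r-1-A_s=(r-sY)+(s\,\mathbf 1[Y\ge1]-1).$$
The two terms have second moments at most $sr$ and $sr+1$. Hence
$$\mathbb E_T(r-1-A_s)^2\le4sr+2\le10s(r-1).$$
Averaging over $X$ gives $\mathbb E_T\|v(Z_i-1-A_s)\|^2\le10s\varepsilon_i$. By Markov's inequality we can fix $T$ so that
$$|T|\le4k/s,\qquad \|v(Z_i-1-A_s)\|^2\le20s\varepsilon_i .$$
In particular $A_{s^*}=0$.

Put $A_{1/2}=Z_i-1$. Then $v(Z_i-1)$ is the sum of the vectors $u_{i,s}=v(A_{s/2})-v(A_s)$ over at most $2\ln k$ scales, and $\|u_{i,s}\|\le8\sqrt{s\varepsilon_i}$.

For a given $s$, the vector $u_{i,s}$ is determined by two subsets of $H$, of sizes at most $8k/s$ and $4k/s$. As $i$ varies, it therefore takes at most $(|H|+1)^{12k/s}\le e^{24kL/s}$ values. Each value $u$ satisfies $|\langle g,u\rangle|\le\|u\|\sqrt{50kL/s}$, except with probability $2e^{-25kL/s}$.

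Since $s\le8k$, a union bound shows that, except with probability $O(e^{-L/8}\ln k)$,
$$|\langle g,u_{i,s}\rangle|\le64\sqrt{kL\varepsilon_i}\qquad\text{for all } i \text{ and } s.$$
Also $|\langle g,v_\emptyset\rangle|\le\sqrt L$, except with probability $2e^{-L/2}$. The sum in the lemma equals $\sqrt k\,\langle g,v_\emptyset+v(Z_i-1)\rangle$, and the bound follows. ∎

*Proof of Theorem 1.* We first bound the cost of the early stop and of the last step. Since $1-F(z)\le e^{-z}$, the sampling leaves $i$ uncovered with probability at most $\exp(-\sum_{j\in J_i}z_j)$. A cheapest set containing $i$ has weight at most $SDP^*$. Note also that
$$\sum_{j\in J_i}\delta_j=(k-k_i)+k\Big(\sum_{j\in J_i}x_j-1\Big). \tag{4}$$

In the first branch $K>\beta$, so (4) gives $\sum_{j\in J_i}(\beta+K\delta_j)\ge\beta k=\ln n$. An element in no light set is thus uncovered with probability at most $1/n$. Any other element is uncovered with probability at most $e^L/n$, and covering it costs at most $e^{-L}SDP^*$. So the last step has expected cost at most $SDP^*$.

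For the second branch, $Z_i-1$ is the difference of the nonnegative variables $\sum_{j\in J_i}X_j-1$ and $\sum_{j\in J_i\setminus H}X_j$. Therefore
$$\varepsilon_i\le\Big(\sum_{j\in J_i}x_j-1\Big)+\sum_{j\in J_i\setminus H}x_j. \tag{5}$$
On the event of Lemma 3, the inequality $pq\le p^2/16+4q^2$ and the fact that $L=o(k)$ give
$$\eta\Big|\sum_{j\in J_i\cap H}G_j\Big|\le k\eta^2/8+K^*k\varepsilon_i .$$
Combining this with (4) and (5), we obtain
$$\sum_{j\in J_i}z_j\ge k_i(\beta+\eta^2/8)+K^*(k-k_i)-k\eta^2/8\ge\beta k .$$
So the early stop has probability $o(1/k)$, and it costs at most $k\cdot SDP^*$. If it does not occur, the last step again has expected cost at most $SDP^*$.

It remains to bound $\mathbb EF(z_j)$. In the second branch we always have $F(z_j)\le4kx_j$. This is trivial if $kx_j\ge1/4$, and otherwise $z_j\le\beta+\eta^2/8-K^*/2<0$. Recall that $1+\delta_j=kx_j$. There are three cases.

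- *$|\delta_j|>\tau/K^*$.* By Lemma 2, the expectation in the first branch is at most $kx_j(1-\mu-8\xi)$. Averaging over the two branches gives at most $kx_j(1-\mu-\xi)$.
- *$|\delta_j|\le\tau/K^*$ and $j$ is light.* When $K=K_1$, the argument of $F$ is $\beta+o(1)$, so subtracting $L/k$ lowers $F$ by at least $\mu L/(2k)$. Since $L/k=L^{-1-a}$, we have $\xi=o(L/k)$. So the bounds of the previous case hold again.
- *$|\delta_j|\le\tau/K^*$ and $j$ is not light.* Then $j\in H$, and $G_j$ has variance $1+\delta_j$. The first branch gives at most $kx_j(1-\mu)$. By (3), the second gives at most $1-\mu-\kappa\le kx_j(1-\mu-\kappa/2)$. The average is at most $kx_j(1-\mu-\kappa\xi/2)$.

The total expected weight is therefore at most $(\rho-\Omega(\xi k)+2)\,SDP^*$. Finally, $\xi k=\Omega(k^{1/(2+a)}/\ln^4k)$, which grows faster than $(\ln n)^\gamma$. ∎

## 3 Integrality Gap

The standard LP minimizes $\sum_jw_jx_j$ over $x\ge0$ with $\sum_{j\in J_i}x_j\ge1$ for all $i$. The *gap* of a relaxation on an instance is the least weight of a cover divided by the optimum of the relaxation.

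Both of our constructions end with the union bound used in [12], which we state separately.

**Lemma 4.** *Let $J$ be a random nonempty subset of $[m]$. Suppose that $\Pr[J\subseteq U]\ge m/n$ for every $U\subseteq[m]$ with $|U|\ge\theta m$. Then there is an instance with $n$ elements and $m$ sets in which every $J_i$ is a possible value of $J$, and every cover has more than $(1-\theta)m$ sets.*

*Proof.* Let $J_1,\dots,J_n$ be independent copies of $J$. The probability that some such $U$ contains none of them is at most $2^m(1-m/n)^n<1$. The complement of a cover contains no $J_i$. ∎

**Theorem 2.** *For every $c>0$ and all large $n$, some unweighted $c$-bounded instance has LP gap at least $\rho-O(\log\log n)$.*

*Proof.* Let $h=\lfloor k\rfloor$ and $m=h^2$, and let $J$ be a uniform $h$-subset of $[m]$. If $|U|\ge\theta m$, then $\Pr[J\subseteq U]\ge(\theta-1/h)^h$. So Lemma 4 applies with
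$$\theta=1/h+(m/n)^{1/h}=\mu+O\left(\frac{\ln k}{k}\right).$$
The solution $x_j=1/h$ is feasible. Hence the gap is at least $(1-\theta)h=\rho-O(\ln k)$. ∎

## 4 Sum-of-Squares Lower Bound

A *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on the real polynomials of degree at most $D$ in $X_1,\dots,X_m$, with $\tilde{\mathbb E}1=1$. For all $i$, $j$ and $p$, whenever the degree allows, it must satisfy
$$\tilde{\mathbb E}[p^2]\ge0,\qquad \tilde{\mathbb E}[p\,(X_j^2-X_j)]=0, \tag{6}$$
$$\tilde{\mathbb E}\Big[p^2\Big(\sum_{j\in J_i}X_j-1\Big)\Big]\ge0,\qquad \tilde{\mathbb E}\Big[p\prod_{j\in J_i}(1-X_j)\Big]=0. \tag{7}$$
Thus both usual encodings of the covering constraints are imposed. The SoS relaxation of degree $D$ minimizes $\sum_jw_j\tilde{\mathbb E}X_j$.

For $D\ge2k$, a pseudo-expectation induces a true distribution on each $J_i$. These distributions and the Gram vectors of the moment matrix satisfy (1). So Theorem 1 bounds the SoS gap from above. We now bound it from below.

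**Theorem 3.** *For every $c>0$ and infinitely many $n$, there is an unweighted $c$-bounded instance on which the SoS relaxation of degree $\exp(\Omega(\sqrt{\log n}))$ has gap at least $\rho-O(\sqrt{\log n})$.*

Section 4.1 states the properties of a random constraint system, and Section 4.2 turns it into a Set-Cover instance. The properties are proved in Section 4.3. Letters that were local to Section 2 are reused freely.

### 4.1 A Gap Instance for Constraint Satisfaction

Let $q$ be a large prime, and put
$$t=q+1,\qquad N=\lceil e^{20(2+\beta)t}\rceil,\qquad d=\lfloor\sqrt N/20\rfloor,\qquad V=[N]\times\mathbb F_q .$$
This choice ensures that
$$N^{-1/20}\le e^{-t}(\mu/2)^t. \tag{8}$$

An assignment $y\in\mathbb F_q^N$ *selects* the pair $(v,a)\in V$ if $y_v=a$. A function on $\mathbb F_q^N$ has *degree* at most $r$ if it is a linear combination of functions that each depend on at most $r$ variables.

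**Theorem 4.** *For every large prime $q$ there exist a multiset $E\subseteq V^t$, functions $P_e:\mathbb F_q^N\to\{0,1\}$ for $e\in E$, and a linear functional $\tilde{\mathbb E}$ on the real functions of degree at most $d$, with the following properties.*

1. *(Covering) $P_e$ depends only on the variables that occur in $e$. If $P_e(y)=1$, then $y$ selects some entry of $e$.*
2. *(Completeness) We have $\tilde{\mathbb E}1=1$. If $\deg f\le d/2$, then $\tilde{\mathbb E}f^2\ge0$. If $\deg f\le d-t$, then $\tilde{\mathbb E}[P_ef]=\tilde{\mathbb E}f$.*
3. *(Soundness) Let $f:V\to\{0,1/|V|,2/|V|,\dots,1\}$ and $\lambda\in\mathbb R$. Suppose a uniform $(u_1,\dots,u_t)\in V^t$ satisfies $\prod_\ell f(u_\ell)\ge\lambda$ with probability $p\ge N^{-1/20}$. Then at least a $p/2$ fraction of the tuples in $E$ satisfy the same inequality.*

### 4.2 Reduction to Set-Cover

We now prove Theorem 3. Put $n=\lceil e^{\beta t^2}\rceil$, so that $t^2\le k\le t^2+o(1)$.

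**Sets.** There is one set for each pair in $V\times V$. Thus $m=N^2q^2=e^{O(t)}$.

**Ground set.** Choose $e_0,e_1,\dots,e_t\in E$ independently and uniformly. Write $e_0=(u_1,\dots,u_t)$, and let
$$J=\{(u_\ell,u'):\ 1\le\ell\le t,\ u'\text{ is an entry of }e_\ell\}.$$
The $n$ elements will be values of $J$ supplied by Lemma 4. Since $|J|\le t^2$, the instance is $c$-bounded.

**The SoS value.** Let $X_{(u,u')}(y)$ be the indicator that $y$ selects both $u$ and $u'$. Under this substitution, a polynomial of degree $r$ in the $X_j$ becomes a function of degree at most $2r$. So Theorem 4 gives a functional on polynomials of degree $D=\lfloor d/4\rfloor$, and this functional satisfies (6).

Consider an element $i$ defined by $e_0,\dots,e_t$, and let $B=\prod_{\ell=0}^tP_{e_\ell}$. Both $B$ and the $X_j$ with $j\in J_i$ are functions of the same set of at most $t(t+1)\le d/4$ variables. By $t+1$ applications of Completeness, multiplying either polynomial in (7) by $B$ does not change its pseudo-expectation.

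If $B(y)=1$, then $y$ selects some $u_\ell$, and it also selects some entry of $e_\ell$. Hence $B\prod_{j\in J_i}(1-X_j)$ vanishes identically, which gives the equation in (7).

For the same reason, $B\cdot(\sum_{j\in J_i}X_j-1)$ is nonnegative. It is therefore the square of a function $h$ of at most $d/4$ variables. Since $\deg(hp)\le d/2$, we get $\tilde{\mathbb E}[(hp)^2]\ge0$. This is the inequality in (7).

Every $y$ selects exactly $N$ members of $V$, so $\sum_jX_j=N^2$ identically. The SoS value is thus at most $m/q^2$, at degree $D=e^{\Theta(t)}$.

**The integral value.** Let $U\subseteq V\times V$ have density $\theta\ge\mu$. We claim that
$$\Pr[J\subseteq U]\ge\theta^{t^2}e^{-O(t)}. \tag{9}$$

Let $\theta_u$ be the density of $U_u=\{u':(u,u')\in U\}$ in $V$. Put $f(u)=\theta_u$ if $\theta_u\ge\mu/2$, and $f(u)=0$ otherwise. Apply Soundness to the indicator of $U_u$, using (8). It shows that, for every $u$,
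$$\Pr_{e\in E}[\text{all entries of } e \text{ lie in } U_u]\ge f(u)^t/2. \tag{10}$$

Next we find many good choices of $e_0$. Let $\nu$ be the distribution on $V$ proportional to $f$. The mean of $f$ is at least $\theta-\mu/2\ge\mu/2$, so $\nu(u)\le(2/\mu)/|V|$.

Under the distribution proportional to $\theta_u$, the mean of $\ln\theta_u$ is at least $\ln\theta$, by convexity of $x\ln x$. We obtain $\nu$ from that distribution by conditioning on $\theta_u\ge\mu/2$, which cannot lower this mean. Thus, under $\nu^t$, the nonnegative variable $W=-\sum_\ell\ln f(u_\ell)$ has mean at most $t\ln(1/\theta)\le\beta t$. By Markov's inequality,
$$\Pr_{\nu^t}\big[W\le t\ln(1/\theta)+1\big]\ge\frac1{1+\beta t}.$$

It follows that a uniform tuple in $V^t$ has $\prod_\ell f(u_\ell)\ge\theta^t/e$ with probability at least $(\mu/2)^t/(1+\beta t)$. By (8), this is at least $N^{-1/20}$. By Soundness, $e_0$ has the same property with probability at least $N^{-1/20}/2$.

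Given such an $e_0$, apply (10) to the independent tuples $e_1,\dots,e_t$. We get
$$\Pr[J\subseteq U]\ge\tfrac12N^{-1/20}\cdot2^{-t}(\theta^t/e)^t,$$
which proves (9).

Now let $\theta_0=\mu e^{b/t}$ for a large constant $b$. Then $\theta_0^{t^2}\ge e^{bt}/n$. By (9), every $U$ of density at least $\theta_0$ has $\Pr[J\subseteq U]\ge m/n$. Lemma 4 gives an instance in which every cover has more than $(1-\theta_0)m$ sets. Its gap is at least
$$(1-\theta_0)q^2=(1-\mu)t^2-O(t)=\rho-O(\sqrt{\log n}).$$
This proves Theorem 3. ∎

### 4.3 Proof of Theorem 4

The functional is the one of Grigoriev [6] and Schoenebeck [13], as extended to linear codes by Tulsiani [15]. We give the whole argument because the arity and the field both grow with $N$.

**The constraints.** Let $E$ consist of $\lceil N^{1.1}\rceil$ independent uniform tuples from $V^t$. Let $b_1,\dots,b_t$ represent the $q+1$ one-dimensional subspaces of $\mathbb F_q^2$, and define the code
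$$C=\{(\langle s,b_1\rangle,\dots,\langle s,b_t\rangle):s\in\mathbb F_q^2\}.$$
Every codeword has a zero coordinate. Every nonzero word of $C^\perp$ has at least three nonzero coordinates, since any two of the $b_\ell$ are linearly independent.

For $e=((v_1,a_1),\dots,(v_t,a_t))$, let $P_e(y)$ be the indicator that $(y_{v_\ell}-a_\ell)_\ell\in C$. Covering follows.

**Soundness.** There are at most $(|V|+1)^{|V|}(|V|^t+1)=\exp(N^{1+o(1)})$ events of the stated form. By the Chernoff bound, the conclusion fails for a given one with probability at most $\exp(-N^{1.05}/8)$. So Soundness holds with probability $1-o(1)$.

**Expansion.** List the $tr$ positions of $r\le\sqrt N$ given tuples. Call a position a *repeat* if its variable occurred at an earlier position. The probability of more than $1.4r$ repeats is at most $2^{tr}(tr/N)^{1.4r}$. Summing over the choices of the $r$ tuples gives at most
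$$\left(\frac{2eN^{1.1}}r\right)^r2^{tr}\left(\frac{tr}N\right)^{1.4r}\le\left(2e\,2^t\,t^{1.4}N^{-0.1}\right)^r.$$
The base tends to zero. We may therefore fix $E$ so that Soundness holds and any $r\le\sqrt N$ tuples have at most $1.4r$ repeats. In such a collection, all but at most $2.8r$ positions carry a variable that occurs only once.

**Completeness.** A *derivation* assigns a word $h_e\in C^\perp$ to each $e\in E$. Its *size* is the number of nonzero words. Adding the equations $\sum_\ell h_{e,\ell}\,y_{v_\ell}=\sum_\ell h_{e,\ell}\,a_\ell$ over all $e$ yields an equation $\langle w,y\rangle=\sigma$.

Suppose a derivation has size $r\le\sqrt N$. It has at least $3r$ nonzero positions, and at least $r/5$ of these carry a variable that occurs only once. Hence
$$|\mathrm{supp}\,w|\ge r/5. \tag{11}$$

Call a vector $w$ with $|\mathrm{supp}\,w|\le d$ *derivable* if some derivation of size at most $\sqrt N$ yields it. By (11), that derivation has size at most $5d\le\sqrt N/4$. This has two consequences.

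- The derivation is unique, by (11) applied to the difference of two derivations. Write $\sigma(w)$ for its right-hand side.
- If $w,w'$ are derivable and $|\mathrm{supp}(w\pm w')|\le d$, then $w\pm w'$ is derivable, and $\sigma(w\pm w')=\sigma(w)\pm\sigma(w')$.

Let $\omega$ be a primitive complex $q$-th root of unity, and let $\chi_w(y)=\omega^{\langle w,y\rangle}$. The characters with $|\mathrm{supp}\,w|\le r$ form a basis of the functions of degree at most $r$. Define $\tilde{\mathbb E}\chi_w=\omega^{\sigma(w)}$ if $w$ is derivable, and $\tilde{\mathbb E}\chi_w=0$ otherwise. Then $\tilde{\mathbb E}1=1$. Since $\sigma(-w)=-\sigma(w)$, real functions receive real values.

On vectors with support size at most $d/2$, the relation "$w-w'$ is derivable" is an equivalence. Choose a representative $w_Q$ of each class $Q$. For a real function $f=\sum_w\hat f(w)\chi_w$ of degree at most $d/2$, we have
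$$\tilde{\mathbb E}f^2=\sum_{w,w'}\hat f(w)\overline{\hat f(w')}\,\tilde{\mathbb E}\chi_{w-w'}=\sum_Q\Big|\sum_{w\in Q}\hat f(w)\,\omega^{\sigma(w-w_Q)}\Big|^2\ge0 .$$

Finally, $P_e$ is the average of $\omega^{-\sigma(w')}\chi_{w'}$ over the derivations supported on $\{e\}$, where $w'$ is the vector that the derivation yields. If $|\mathrm{supp}\,w|\le d-t$, then $w$ is derivable exactly when $w+w'$ is. It follows that $\tilde{\mathbb E}[\omega^{-\sigma(w')}\chi_{w'}\chi_w]=\tilde{\mathbb E}\chi_w$. Averaging and linearity give $\tilde{\mathbb E}[P_ef]=\tilde{\mathbb E}f$ whenever $\deg f\le d-t$. ∎

### 4.4 Limitations of the bounds

For fixed $c$, the exponents $\gamma(c)$ and $1/2$ do not match. They meet only in the limit $c\to0$. The loss in the algorithm comes from sets whose $|\delta_j|$ is small, but too large for (3) to apply. Lemma 2 saves only a fraction of order $|\delta_j|^{1+a}$ on these sets. We do not know whether an instance with unequal values $x_j$ can force this loss.

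Theorem 1 is a guarantee in terms of $n$. At frequency $c\ln n$ it improves the $\Delta$-dependent bound of [12] when $\ln(n/\Delta)=o((\ln n)^\gamma)$. We claim no improvement when all sets are much smaller than that.

Theorem 3 concerns the SoS hierarchy and is not an NP-hardness result. Theorem 1 does constrain such results: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, ratio $\rho-(\ln n)^{1/3}$ is not NP-hard on $c$-bounded instances. We leave open whether ratio $\rho-O(\sqrt{\log n})$ is hard under a standard worst-case assumption.
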